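# Continuous multipliers in the differential stability of convex programs without qualification conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** An and Gutiérrez described the ε-subdifferential of the optimal value function of a convex program with an inclusion constraint by nets of approximate subgradients and approximate normals. Their nets are chosen separately for each problem, parameter and ε-subgradient. We prove that, in arbitrary Banach spaces and for every ε ≥ 0, exact subgradients and exact normals suffice, and that they can be chosen norm-continuously with respect to all these data. We assume that the objective functions and the graphs of the constraints are closed, convex and slice continuous over a metric space, and that the optimal value at the nominal parameter is finite and continuous. No qualification condition is needed and solutions need not exist. The distance from the base points to the nominal parameter can also be controlled if approximate solutions can be selected continuously, or if the problem is fixed and ε = 0. A polyhedral example shows that this control may otherwise fail.

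**Keywords** Differential stability · ε-subdifferential · Optimal value function · Limiting calculus rule · Continuous selection · Slice convergence

**Mathematics Subject Classification** 49J53 · 90C31 · 90C25 · 54C65

## 1 Introduction

Differential stability describes the first-order response of an optimal value to a change of parameter. For a convex program with optimal value function
$$\mu(x)=\inf\{\varphi(x,y)\mid y\in G(x)\},$$
the task is to express the subgradients of $\mu$ through subgradients of $\varphi$ and normals to the graph of $G$. When the infimum is not attained, the ε-subdifferential of Brøndsted and Rockafellar [7] is the appropriate tool (see [17, 23]).

The usual limit-free formulas rely on regularity or polyhedrality assumptions (see [2, 14, 22]). Without them, one has the limiting calculus of Hiriart-Urruty and Phelps [11], Penot [18], Thibault [20], and Jules and Lassonde [12]; see also [6, 10]. In this line, An and Gutiérrez [1, Theorem 4] characterized the inclusion $x^*\in\partial_\varepsilon\mu(\bar x)$ in Banach spaces. For each $\eta>0$, their characterization provides nets of $\gamma_1$-subgradients of $\varphi$ and $\gamma_2$-normals to $\operatorname{gph}G$, where $\gamma_1+\gamma_2=\varepsilon+\eta$, whose sums converge weak* to $(x^*,0)$.

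These limiting results concern one problem at one point. They do not relate the multipliers obtained for nearby parameters or nearby problems. Our objective is to show that a single net of norm-continuous maps serves a whole family of problems, with errors tending to zero uniformly, and that its values can be exact subgradients and exact normals for every $\varepsilon\ge0$ (Theorem 4). The additional assumptions are continuity of the data and of the optimal value. They are void for one problem at one point, and in that case we recover [1, Theorem 4]. We know of no earlier qualification-free result of this kind. In finite dimensions, smooth approximations of solution maps are obtained in [4] by barrier and Tikhonov regularization.

Two difficulties arise. The first is that the graph of a subdifferential is not convex, so a partition of unity destroys exactness. The closest published tools are the parametric variational principles of Georgiev [9] and Veselý [21]. The connectedness results for subgradients in [21] assume a Fréchet smooth renorming; see also [8]. We avoid smoothness by running an iteration of Marques Alves and Svaiter [15] with continuous selections.

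The second difficulty comes from the absence of a qualification condition. The sum of two continuous families of convex functions need not be continuous (see [13] for sufficient conditions), and approximate solutions may jump or escape to infinity. Almost optimal primal points and almost optimal dual points can still be selected continuously. However, they need not be almost complementary, and then the Brøndsted–Rockafellar theorem gives no small correction. Theorem 1, which is the main new step, merges such points into an exact subgradient pair without any complementarity assumption.

Section 2 contains the notation and the selection tools. Section 3 proves the merging principle, and Section 4 derives two continuous sum rules. Section 5 contains the main theorem, its consequences and two examples on its limits. Section 6 summarizes the results.

## 2 Preliminaries and Mathematical Tools

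Let $Z$ be a real Banach space with closed unit ball $B_Z$, and let $\Gamma_0(Z)$ be the set of proper lower semicontinuous convex functions on $Z$. If $f$ is finite at $z$ and $\varepsilon\ge0$, then
$$\partial_\varepsilon f(z):=\{z^*\in Z^*\mid \langle z^*,w-z\rangle\le f(w)-f(z)+\varepsilon,\ \forall w\in Z\},$$
and $\partial f:=\partial_0f$. The indicator function of $\Omega$ is $\iota_\Omega$. We put $N_\varepsilon(z,\Omega):=\partial_\varepsilon\iota_\Omega(z)$ and $N:=N_0$.

For $f\in\Gamma_0(Z)$ with conjugate $f^*$, define
$$e_f(z,z^*):=f(z)+f^*(z^*)-\langle z^*,z\rangle\ge0 .$$
This function is norm lower semicontinuous, and $z^*\in\partial_\varepsilon f(z)$ if and only if $e_f(z,z^*)\le\varepsilon$. Whenever the right-hand side is finite,
$$e_f(z,u^*)+e_f(u,z^*)=e_f(z,z^*)+e_f(u,u^*)+\langle u^*-z^*,u-z\rangle. \tag{1}$$

Let $n$ be an equivalent norm on $Z$ with dual norm $n^*$. Fenchel duality for the sum of $f$ and a continuous convex function [23, Section 2.8] gives, for all $(z,z^*)$,
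$$\inf_{u}\Big\{f(u)-\langle z^*,u\rangle+\tfrac12n(u-z)^2\Big\}+\inf_{u^*}\Big\{f^*(u^*)-\langle u^*-z^*,z\rangle+\tfrac12n^*(u^*-z^*)^2\Big\}=0, \tag{2}$$
and both infima are finite.

We denote by $\mathcal W(Z)$ the family of nonempty weakly compact subsets of $B_Z$, and we set $q_W(z^*):=\max_{w\in W}|\langle z^*,w\rangle|$. These seminorms generate the Mackey topology $\tau(Z^*,Z)$, for which the dual of $Z^*$ is $Z$. This topology is finer than the weak* topology, and it is the norm topology when $Z$ is reflexive.

Throughout, $T$ is a metric space and $C_+(T)$ is the set of continuous functions $T\to(0,+\infty)$. Continuity of maps into a Banach space or its dual always refers to the **norm** topology. We usually omit the argument $t$, and relations between maps on $T$ are understood to hold at every $t$.

**Definition 1** A family $(f_t)_{t\in T}\subset\Gamma_0(Z)$ is *slice continuous* if the set-valued maps $t\mapsto\operatorname{epi}f_t$ and $t\mapsto\operatorname{epi}f_t^*$ are lower semicontinuous for the norm topologies.

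**Remark 1** This is continuity for the slice topology [3], which in reflexive spaces means Mosco continuity. We use only the definition. Constant families are slice continuous. Slice continuity is preserved by subtracting linear functionals $z^*(t)$ that depend continuously on $t$. It is also preserved by forming separable sums $(z_1,\dots,z_m)\mapsto\sum_if_{i,t}(z_i)$. Indeed, in both cases the new epigraphs are images of products of the old ones under jointly continuous maps.

We use Michael's theorem [16] in the following form. If $E$ is a Banach space and $\Phi:T\rightrightarrows E$ is lower semicontinuous with nonempty closed convex values, then a continuous selection of $\Phi$ passes through each point of its graph.

**Lemma 1** *Let $\Phi$ be as above, and let $h:T\times E\to\mathbb R$ be continuous and convex in its second variable. If $\inf_{\Phi(t)}h(t,\cdot)<0$ for all $t$, then $\Phi$ has a continuous selection $\sigma$ with $h(t,\sigma(t))<0$ for all $t$.*

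*Proof* For each $s\in T$ there is a continuous selection $\sigma_s$ with $h(s,\sigma_s(s))<0$. The open sets $\{t\mid h(t,\sigma_s(t))<0\}$ cover $T$. Take a locally finite partition of unity $(\omega_s)$ subordinate to this cover. By convexity, $\sigma:=\sum_s\omega_s\sigma_s$ has the required properties. □

A family $(n_t)_{t\in T}$ of equivalent norms on $Z$ is called *continuous* if $\sup_{B_Z}|n_t-n_s|\to0$ as $t\to s$. In that case, for each $c>1$ one has $c^{-1}n_s\le n_t\le c\,n_s$ for $t$ near $s$, and likewise for the dual norms. Hence $n_t(a)$ and $n_t^*(b)$ are jointly continuous in their arguments. For $(a,b)\in Z\times Z^*$ put
$$|(a,b)|_t:=\big(n_t(a)^2+n_t^*(b)^2\big)^{1/2},\qquad \pi(a,b):=\langle b,a\rangle,\qquad r_t:=\tfrac12|\cdot|_t^2+\pi .$$
For $\xi,\zeta\in Z\times Z^*$ we have
$$r_t(a,b)\ge\tfrac12\big(n_t(a)-n_t^*(b)\big)^2,\qquad |\pi(\xi+\zeta)-\pi(\xi)|\le|\xi|_t|\zeta|_t+\tfrac12|\zeta|_t^2. \tag{3}$$

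When $T$ is a singleton, the next result is the quasidensity of subdifferentials in the sense of Simons [19]. The iteration in its proof is adapted from [15].

**Proposition 1** *Let $(f_t)$ be slice continuous, let $(n_t)$ be a continuous family of norms, let $(z,z^*):T\to Z\times Z^*$ be continuous and let $\delta\in C_+(T)$. Then there is a continuous map $(u,u^*):T\to Z\times Z^*$ such that*
$$u^*\in\partial f_t(u),\qquad r_t(u-z,u^*-z^*)\le\delta .$$

*Proof* Write $e_t:=e_{f_t}$ and $\zeta:=(z,z^*)$.

*Step 1.* For any continuous $\zeta$ and any $\delta\in C_+(T)$, there is a continuous $\xi=(u,u^*)$ with
$$e_t(\xi)+r_t(\xi-\zeta)\le\delta. \tag{4}$$
Indeed, the left-hand side is the sum of the two expressions in braces in (2). So we may apply Lemma 1 to $\Phi(t)=\operatorname{epi}f_t\times\operatorname{epi}f_t^*$ and
$$h(t,u,\alpha,u^*,\beta)=\alpha+\beta-\langle z^*,u\rangle-\langle u^*-z^*,z\rangle+\tfrac12|(u,u^*)-\zeta|_t^2-\delta .$$

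*Step 2.* If (4) holds and $e_t(\omega)$ is finite, then
$$|\xi-\zeta|_t\le3|\zeta-\omega|_t+\sqrt{2(\delta+e_t(\omega))}. \tag{5}$$
To see this, put $A=|\xi-\zeta|_t$ and $C=|\zeta-\omega|_t$. By (1), (3) and (4),
$$0\le e_t(\xi)+e_t(\omega)+\pi(\xi-\omega)\le\delta-\tfrac12A^2+e_t(\omega)+AC+\tfrac12C^2 .$$
Thus $(A-C)^2\le2C^2+2(\delta+e_t(\omega))$, which implies (5).

*Step 3.* A continuous selection of $\Phi$ yields a continuous map $\omega:T\to Z\times Z^*$ and a continuous function $K\ge e_t(\omega)$. Set
$$R:=3|\zeta-\omega|_t+\sqrt{2(1+K)},\qquad\rho:=\min\{1,\delta/(4R+5)\}.$$
Starting from $\xi_0=\zeta$, Step 1 gives continuous maps $\xi_k$ with
$$e_t(\xi_k)+r_t(\xi_k-\xi_{k-1})\le4^{-k}\rho^2,\qquad k\ge1.$$
By (5), $|\xi_1-\zeta|_t\le R$. Using (5) with $\xi_k$ in place of both $\zeta$ and $\omega$, we also get $|\xi_{k+1}-\xi_k|_t\le2^{1-k}\rho$ for $k\ge1$.

Hence $(\xi_k)$ converges locally uniformly to a continuous map $\xi$, and $|\xi-\xi_1|_t\le2\rho$. Lower semicontinuity gives $e_t(\xi)=0$. Finally, by (3),
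$$r_t(\xi-\zeta)\le r_t(\xi_1-\zeta)+4R\rho+4\rho^2\le(4R+5)\rho\le\delta.\qquad\square$$

**Corollary 1** *Let $(f_t)$, $(n_t)$, $z$ and $z^*$ be as in Proposition 1. Suppose that $e_{f_t}(z,z^*)\le\alpha<\beta$, where $\alpha,\beta:T\to\mathbb R$ are continuous. Then there are continuous maps $u,u^*$ with $u^*\in\partial f_t(u)$ and*
$$n_t(u-z)\le1,\qquad n_t^*(u^*-z^*)\le\beta,\qquad e_{f_t}(z,u^*)+e_{f_t}(u,z^*)\le\beta .$$

*Proof* Apply Proposition 1 with the norms $\sqrt\beta\,n_t$ and $\delta=(\sqrt\beta-\sqrt\alpha)^2/4$. Put $A=\sqrt\beta\,n_t(u-z)$ and $B=n_t^*(u^*-z^*)/\sqrt\beta$. By (1),
$$0\le e_{f_t}(z,u^*)+e_{f_t}(u,z^*)\le\alpha+\delta-\tfrac12(A^2+B^2)\le\beta .$$
Moreover, $|A-B|\le\sqrt{2\delta}$ by (3). Therefore
$$\max\{A,B\}\le\sqrt{\alpha+\delta}+\sqrt{\delta/2}\le\sqrt\alpha+2\sqrt\delta=\sqrt\beta.\qquad\square$$

## 3 Exact Subgradients from Primal and Dual Points

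Consider the minimization of $f$ over a closed subspace $L$. Its dual problem is the minimization of $f^*$ over $L^\perp$. The next theorem replaces a primal point $z$ and a dual point $z^*$ by an exact subgradient pair, while keeping bounds on both objective values and both infeasibilities. The gap $e_f(z,z^*)$ may be arbitrarily large and does not appear in the estimates.

**Theorem 1** *Let $(f_t)$ be slice continuous and let $L\subset Z$ be a closed subspace. Let $z:T\to Z$, $z^*:T\to Z^*$ and $\alpha,\beta:T\to\mathbb R$ be continuous, with*
$$f_t(z)\le\alpha,\qquad f_t^*(z^*)\le\beta,\qquad\alpha+\beta\ge0 .$$
*Then for each $\delta\in C_+(T)$ there are continuous maps $u:T\to Z$, $u^*:T\to Z^*$ and $\tau:T\to[0,1]$ such that $u^*\in\partial f_t(u)$ and*
$$f_t(u)\le\alpha+\delta,\qquad f_t^*(u^*)\le\beta+\delta, \tag{6}$$
$$d(u,L)\le3d(z,L)+\delta,\qquad\big\|(u^*-\tau z^*)|_L\big\|\le\delta. \tag{7}$$

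*Proof* *Step 1: choice of the norms.* Define the positive continuous functions
$$\rho:=\delta/2,\qquad C:=2\|z\|+\sqrt{2(\alpha+\beta+\delta+|\langle z^*,z\rangle|)}+\sqrt\delta,$$
$$\lambda:=C/\delta,\qquad\kappa:=\min\Big\{1,\frac{\delta}{C+2\lambda d(z,L)}\Big\}.$$
Then $n_t(w):=\kappa\|w\|+\lambda d(w,L)$ is a continuous family of norms.

*Step 2: choice of a centre.* For $s\in[0,1]$ let
$$V_t(s):=\inf_w\{f_t(w)+\tfrac12n_t(w-sz)^2\}=\sup_{w^*}\{s\langle w^*,z\rangle-f_t^*(w^*)-\tfrac12n_t^*(w^*)^2\},$$
$$U_t(s):=\inf_{w^*}\{f_t^*(w^*)+\tfrac12n_t^*(w^*-sz^*)^2\}=\sup_w\{s\langle z^*,w\rangle-f_t(w)-\tfrac12n_t(w)^2\}.$$
The equalities follow from (2) at $(sz,0)$ and at $(0,sz^*)$. Both functions are finite and convex in $s$, and
$$V_t(0)+U_t(0)=0,\qquad V_t(1)\le\alpha,\qquad U_t(1)\le\beta. \tag{8}$$
By Michael's theorem, each infimum and supremum above may be taken over the continuous selections of the corresponding epigraph. The infimum formulas then give upper semicontinuity in $(t,s)$, and the supremum formulas give lower semicontinuity. Thus $V$ and $U$ are jointly continuous.

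Set
$$\theta(t):=\min\{s\in[0,1]\mid V_t(s)\le\alpha+\rho\},\qquad\tau(t):=\min\{s\in[0,1]\mid U_t(s)\le\beta+\rho\}.$$
By (8), both numbers exist and are less than $1$.

The function $\theta$ is lower semicontinuous because $V$ is continuous. If $\theta(t_0)<s\le1$, convexity and (8) give $V_{t_0}(s)<\alpha(t_0)+\rho(t_0)$, so $\theta(t)\le s$ for $t$ near $t_0$. Hence $\theta$ is continuous, and the same argument applies to $\tau$.

If $\theta(t)>0$, then $V_t(\theta)=\alpha+\rho<V_t(0)$. If $\tau(t)>0$, then $U_t(\tau)=\beta+\rho<U_t(0)$. Since $\alpha+\beta\ge0$, (8) shows that $\theta(t)$ and $\tau(t)$ are never both positive.

*Step 3: the objective values.* Apply Proposition 1 at $(\theta z,\tau z^*)$ with tolerance $\rho$. We obtain continuous maps $u,u^*$ with $u^*\in\partial f_t(u)$ and $r_t(a,b)\le\rho$, where $a:=u-\theta z$ and $b:=u^*-\tau z^*$. We claim that
$$f_t(u)+\tfrac12n_t(a)^2\le\alpha+\delta,\qquad f_t^*(u^*)+\tfrac12n_t^*(b)^2\le\beta+\delta. \tag{9}$$

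Fix $t$ and suppose first that $\tau=0$, so that $b=u^*$. The affine function
$$\psi(s):=s\langle u^*,z\rangle-f_t^*(u^*)-\tfrac12n_t^*(u^*)^2$$
is a minorant of $V_t$. Since $f_t(u)+f_t^*(u^*)=\langle u^*,u\rangle$,
$$V_t(\theta)\le f_t(u)+\tfrac12n_t(a)^2=\psi(\theta)+r_t(a,b)\le V_t(\theta)+\rho\le\alpha+\delta .$$
This proves the first inequality of (9), and also that $\psi(\theta)\ge V_t(\theta)-\rho$. The second inequality reads $-\psi(0)\le\beta+\delta$.

- If $\theta=0$, then $-\psi(0)\le-V_t(0)+\rho=U_t(0)+\rho\le\beta+\delta$, because $\tau=0$.
- If $\theta>0$, then $\psi(\theta)\ge\alpha\ge V_t(1)\ge\psi(1)$. As $\theta<1$, the function $\psi$ is nonincreasing. Hence $-\psi(0)\le-\alpha\le\beta$.

Suppose now that $\tau>0$. Then $\theta=0$ and $a=u$. The affine function $\chi(s):=s\langle z^*,u\rangle-f_t(u)-\frac12n_t(u)^2$ is a minorant of $U_t$, and
$$\beta+\rho=U_t(\tau)\le f_t^*(u^*)+\tfrac12n_t^*(b)^2=\chi(\tau)+r_t(a,b)\le\beta+\delta .$$
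This gives the second inequality of (9), as well as $\chi(\tau)\ge\beta\ge U_t(1)\ge\chi(1)$. So $\chi$ is nonincreasing and $-\chi(0)\le-\beta\le\alpha$, which gives the first inequality. Thus (9) holds, and it implies (6).

*Step 4: the infeasibilities.* Put $B=n_t^*(b)$. We have
$$f_t^*(u^*)\ge\langle u^*,z\rangle-\alpha\ge-B\,n_t(z)-|\langle z^*,z\rangle|-\alpha .$$
Together with (9), this gives $\frac12B^2\le B\,n_t(z)+\alpha+\beta+\delta+|\langle z^*,z\rangle|$. Hence
$$B\le2n_t(z)+\sqrt{2(\alpha+\beta+\delta+|\langle z^*,z\rangle|)}.$$
By (3), $n_t(a)\le B+\sqrt\delta$. Since $\kappa\le1$, both $B$ and $n_t(a)$ are at most $C+2\lambda d(z,L)$. Consequently,
$$d(u,L)\le d(z,L)+n_t(a)/\lambda\le3d(z,L)+\delta,$$
and $|\langle b,w\rangle|\le B\kappa\|w\|\le\delta\|w\|$ for all $w\in L$. This proves (7). □

## 4 Continuous Sum Rules for the Approximate Subdifferential

In this section $(f_{i,t})_{t\in T}\subset\Gamma_0(Z)$, $i=1,\dots,m$, are slice continuous families whose sum $F_t:=\sum_if_{i,t}$ is proper for every $t$. The family $(F_t)$ need not be slice continuous. We give $Z^m$ the maximum norm.

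The pointwise part of the next lemma is the classical closure formula for the conjugate of a sum, which underlies [11].

**Lemma 2** *Let $z^*:T\to Z^*$, $\bar z:T\to Z$ and $c:T\to\mathbb R$ be continuous, with $F_t^*(z^*)\le c$. For each $W\in\mathcal W(Z)$ and $\rho\in C_+(T)$ there are continuous maps $p_i:T\to Z^*$ such that*
$$\sum_if_{i,t}^*(p_i)\le c+\rho,\qquad\Big|\Big\langle\sum_ip_i-z^*,w\Big\rangle\Big|\le\rho\quad\forall w\in W\cup\{\bar z\}.$$

*Proof* Fix $t$ and let $H(p):=\inf\{\sum_if_{i,t}^*(p_i)\mid\sum_ip_i=p\}$. This function is convex, and its conjugate on $Z$ is the proper function $F_t$. By the biconjugation theorem [23, Section 2.3], the lower semicontinuous hull of $H$ for the Mackey topology is $F_t^*$. Hence each Mackey neighbourhood of $z^*(t)$ contains a point $p$ with $H(p)<c(t)+\rho(t)$.

Lemma 1 therefore applies to $\Phi(t)=\prod_i\operatorname{epi}f_{i,t}^*$ and
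$$h\big(t,(p_i,s_i)_i\big)=\max\Big\{\sum_is_i-c,\ q_W\Big(\sum_ip_i-z^*\Big),\ \Big|\Big\langle\sum_ip_i-z^*,\bar z\Big\rangle\Big|\Big\}-\rho.\qquad\square$$

The first sum rule is stated in terms of a level $v$. If $v=F_t(\bar z)-\langle z^*,\bar z\rangle$, then assertion (i) below says that $z^*\in\partial_\varepsilon F_t(\bar z)$. The point $\bar z$ is not required to depend continuously on $t$.

**Theorem 2** *Let $z^*:T\to Z^*$, $v:T\to\mathbb R$ and $\varepsilon:T\to\mathbb R_+$ be continuous, with $\inf_Z(F_t-z^*)\le v$. The following assertions are equivalent.*

(i) *$\inf_Z(F_t-z^*)\ge v-\varepsilon$ for all $t$.*

(ii) *For each $W\in\mathcal W(Z)$ and $\delta\in C_+(T)$ there are continuous maps $z_i,z_i^*$ with $z_i^*\in\partial f_{i,t}(z_i)$ and*
$$\max_{i,j}\|z_i-z_j\|\le\delta,\qquad\sum_if_{i,t}(z_i)-\langle z^*,z_1\rangle\le v+\delta, \tag{10}$$
$$q_W\Big(\sum_iz_i^*-z^*\Big)\le\delta,\qquad\sum_if_{i,t}^*(z_i^*)\le\varepsilon-v+\delta. \tag{11}$$

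*Proof* Assume (i) and put $\rho=\delta/8$. Let $L$ be the diagonal of $Z^m$ and let
$$g_t(w_1,\dots,w_m):=\sum_if_{i,t}(w_i)-\langle z^*,w_1\rangle .$$
This family is slice continuous by Remark 1, and $\inf_Lg_t\le v$. Apply Lemma 1 to $\operatorname{epi}g_t$ and $h(t,w,s)=\max\{s-v,d(w,L)\}-\rho$. We obtain a continuous map $\zeta:T\to Z^m$ with
$$g_t(\zeta)\le v+\rho,\qquad d(\zeta,L)\le\rho .$$

Next apply Lemma 2 with $c=\varepsilon-v$ and $\bar z=0$. The map $p:=(p_1-z^*,p_2,\dots,p_m)$ satisfies
$$g_t^*(p)\le\varepsilon-v+\rho,\qquad|\langle p,(w,\dots,w)\rangle|\le\rho\quad\forall w\in W.$$
The two levels $v+\rho$ and $\varepsilon-v+\rho$ have a positive sum. So Theorem 1 applies to $(\zeta,p)$ with tolerance $\rho$ and provides maps $u,u^*,\tau$.

Put $z_i=u_i$ for all $i$, $z_1^*=u_1^*+z^*$, and $z_i^*=u_i^*$ for $i\ge2$. Then $z_i^*\in\partial f_{i,t}(z_i)$, and (6) gives the second inequalities of (10) and (11). By (7),
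$$\|z_i-z_j\|\le2d(u,L)\le8\rho=\delta .$$
Also by (7), for $w\in W$,
$$\Big|\Big\langle\sum_iz_i^*-z^*,w\Big\rangle\Big|=|\langle u^*,(w,\dots,w)\rangle|\le\tau\rho+\rho\le\delta .$$
This proves (ii).

Conversely, fix $t\in T$ and $w\in Z$. Use (11) with $W=\{w/(1+\|w\|)\}$ and a constant $\delta$. Then
$$F_t(w)\ge\Big\langle\sum_iz_i^*,w\Big\rangle-\sum_if_{i,t}^*(z_i^*)\ge\langle z^*,w\rangle+v-\varepsilon-\delta(2+\|w\|).$$
Letting $\delta\downarrow0$ gives (i). □

The second rule locates the base points near a continuous reference point. For a singleton $T$ and $\varepsilon=0$, conclusions of this type go back to [12, 18, 20]. The device of including $|\langle p,\cdot\rangle|$ in the norm is due to Borwein [5].

**Theorem 3** *Suppose that the assumptions and assertion* (i) *of Theorem 2 hold. Let $\bar z:T\to Z$ be continuous with $F_t(\bar z)-\langle z^*,\bar z\rangle\le v$, and let $\nu\le\|\cdot\|$ be a seminorm on $Z$. Then for each $W\in\mathcal W(Z)$ and $\delta,\ell\in C_+(T)$ there are continuous maps $z_i,z_i^*$ with $z_i^*\in\partial f_{i,t}(z_i)$ such that, writing $\gamma_i:=f_{i,t}(\bar z)-f_{i,t}(z_i)+\langle z_i^*,z_i-\bar z\rangle\ge0$,*
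$$z_i^*\in\partial_{\gamma_i}f_{i,t}(\bar z),\qquad\sum_i\gamma_i\le\varepsilon+\delta, \tag{12}$$
$$\nu(z_i-\bar z)\le\ell,\qquad\Big|\sum_if_{i,t}(z_i)-F_t(\bar z)\Big|\le\ell+\varepsilon+\delta, \tag{13}$$
$$\|z_i-z_1\|\Big(1+\sum_j\|z_j^*\|\Big)\le\ell+2(\varepsilon+\delta), \tag{14}$$
$$\Big|\Big\langle\sum_iz_i^*-z^*,w\Big\rangle\Big|\le\delta+\frac\varepsilon\ell\max\{\nu(w),|\langle z^*,w\rangle|\}\quad\forall w\in W\cup\{\bar z\}. \tag{15}$$

*Proof* Put
$$D:=(1+\|\bar z\|)(1+\|z^*\|),\qquad\rho:=\min\Big\{1,\frac{\delta}{3+(\varepsilon+6)D/\ell}\Big\},\qquad\beta:=\varepsilon+3\rho\le\varepsilon+\delta .$$
Take $p=(p_1,\dots,p_m)$ from Lemma 2 with $c=\varepsilon-v$. Let $g_t(w_1,\dots,w_m):=\sum_if_{i,t}(w_i)$ and $\zeta:=(\bar z,\dots,\bar z)$. Then
$$e_{g_t}(\zeta,p)\le F_t(\bar z)+(\varepsilon-v+\rho)-\langle z^*,\bar z\rangle+\rho\le\varepsilon+2\rho<\beta .$$
With $K:=1+\sum_i\|p_i\|$, consider on $Z^m$ the continuous family of norms
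$$n_t(a):=\frac1\ell\max\Big\{\rho\|a\|,\ \max_i\nu(a_i),\ K\max_i\|a_i-a_1\|,\ |\langle p,a\rangle|\Big\}.$$
Corollary 1 gives continuous maps $u=(z_i)_i$ and $u^*=(z_i^*)_i$ with $u^*\in\partial g_t(u)$ and
$$n_t(u-\zeta)\le1,\qquad n_t^*(u^*-p)\le\beta,\qquad e_{g_t}(\zeta,u^*)+e_{g_t}(u,p)\le\beta .$$

Since $\gamma_i=e_{f_{i,t}}(\bar z,z_i^*)$ and $\sum_i\gamma_i=e_{g_t}(\zeta,u^*)$, assertion (12) follows.

The bound $n_t(u-\zeta)\le1$ gives $\nu(z_i-\bar z)\le\ell$ and $|\langle p,u-\zeta\rangle|\le\ell$. Moreover,
$$g_t(u)-g_t(\zeta)-\langle p,u-\zeta\rangle=e_{g_t}(u,p)-e_{g_t}(\zeta,p)\in[-\beta,\beta].$$
This proves (13).

As $n_t\le2K\|\cdot\|/\ell$, we have $\sum_j\|z_j^*-p_j\|\le2K\beta/\ell$. Hence $1+\sum_j\|z_j^*\|\le K+2K\beta/\ell$. Multiplying by $\|z_i-z_1\|\le\ell/K$ gives (14).

Finally, let $w\in W\cup\{\bar z\}$ and $k:=\max\{\nu(w),|\langle z^*,w\rangle|\}$. Then $k\le D$ and $\ell\,n_t(w,\dots,w)\le k+\rho D$. Therefore
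$$\Big|\Big\langle\sum_iz_i^*-z^*,w\Big\rangle\Big|\le\rho+\frac{(\varepsilon+3\rho)(k+\rho D)}\ell\le\frac{\varepsilon k}\ell+\rho\Big(1+\frac{(\varepsilon+6)D}\ell\Big),$$
and (15) follows from the choice of $\rho$. □

## 5 Differential Stability of Constrained Convex Optimization Problems

Let $X$ and $Y$ be Banach spaces, and give $Z:=X\times Y$ the sum norm. For each $t\in T$, let $\varphi_t\in\Gamma_0(Z)$ and let $G_t:X\rightrightarrows Y$ have a nonempty closed convex graph. Consider the problems
$$\min\{\varphi_t(x,y)\mid y\in G_t(x)\}. \tag{$P_{t,x}$}$$
Their optimal values and their sets of $\eta$-solutions are
$$\mu_t(x):=\inf_{y\in G_t(x)}\varphi_t(x,y),\qquad M_{t,\eta}(x):=\{y\in G_t(x)\mid\varphi_t(x,y)\le\mu_t(x)+\eta\}.$$
No convexity with respect to $t$ is assumed. The following theorem is the main result of the paper.

**Theorem 4** *Assume that $(\varphi_t)$ and $(\iota_{\operatorname{gph}G_t})$ are slice continuous. Let $\bar x:T\to X$, $x^*:T\to X^*$ and $\varepsilon:T\to\mathbb R_+$ be continuous, and suppose that $t\mapsto\mu_t(\bar x(t))$ is finite and continuous.*

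(a) *One has $x^*\in\partial_\varepsilon\mu_t(\bar x)$ for all $t$ if and only if, for each $W\in\mathcal W(Z)$ and $\delta\in C_+(T)$, there are continuous maps $z_i=(x_i,y_i):T\to Z$ and $z_i^*:T\to Z^*$, $i=1,2$, such that*
$$z_1^*\in\partial\varphi_t(z_1),\qquad z_2\in\operatorname{gph}G_t,\qquad z_2^*\in N(z_2,\operatorname{gph}G_t), \tag{16}$$
$$\|z_1-z_2\|\le\delta,\qquad q_W\big(z_1^*+z_2^*-(x^*,0)\big)\le\delta, \tag{17}$$
$$\varphi_t(z_1)-\langle x^*,x_1-\bar x\rangle\le\mu_t(\bar x)+\delta, \tag{18}$$
$$\varphi_t(z_1)-\langle z_1^*,z_1\rangle-\langle z_2^*,z_2\rangle+\langle x^*,\bar x\rangle\ge\mu_t(\bar x)-\varepsilon-\delta. \tag{19}$$

(b) *Suppose in addition that $\eta:T\to\mathbb R_+$ and $\bar y:T\to Y$ are continuous, with $\bar y\in M_{t,\eta}(\bar x)$. Put $\bar z=(\bar x,\bar y)$. If $x^*\in\partial_\varepsilon\mu_t(\bar x)$ for all $t$, then for each $W\in\mathcal W(Z)$ and $\delta,\ell\in C_+(T)$ there are continuous maps $z_i,z_i^*$ satisfying (16) and, for some functions $\gamma_1,\gamma_2\ge0$,*
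$$z_1^*\in\partial_{\gamma_1}\varphi_t(\bar z),\qquad z_2^*\in N_{\gamma_2}(\bar z,\operatorname{gph}G_t),\qquad\gamma_1+\gamma_2\le\varepsilon+\eta+\delta, \tag{20}$$
$$\|z_i-\bar z\|\le\ell,\qquad q_W\big(z_1^*+z_2^*-(x^*,0)\big)\le\delta+\max\{1,\|x^*\|\}\frac{\varepsilon+\eta}\ell. \tag{21}$$
*Conversely, the existence of such maps for all $W,\delta,\ell$ implies that $x^*\in\partial_{\varepsilon+\eta}\mu_t(\bar x)$ for all $t$.*

*Proof* Put $f_{1,t}=\varphi_t$, $f_{2,t}=\iota_{\operatorname{gph}G_t}$, $z^*=(x^*,0)$ and $v=\mu_t(\bar x)-\langle x^*,\bar x\rangle$. The sum $F_t$ is proper because $\mu_t(\bar x)$ is finite. Moreover,
$$\inf_Z(F_t-z^*)=\inf_X(\mu_t-x^*)\le v,$$
and this infimum is at least $v-\varepsilon$ exactly when $x^*\in\partial_\varepsilon\mu_t(\bar x)$.

Under (16) we have
$$f_{1,t}^*(z_1^*)=\langle z_1^*,z_1\rangle-\varphi_t(z_1),\qquad f_{2,t}^*(z_2^*)=\langle z_2^*,z_2\rangle .$$
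So (10)–(11) are precisely (17)–(19), and part (a) follows from Theorem 2.

For part (b), note that $F_t(\bar z)-\langle z^*,\bar z\rangle\le v+\eta$. Apply Theorem 3 with $\nu=\|\cdot\|$ and with $v+\eta$ and $\varepsilon+\eta$ in place of $v$ and $\varepsilon$. Then (12), (13) and (15) give (20) and (21).

For the converse, fix $t$ and $z=(x,y)\in Z$. By (20),
$$F_t(z)\ge\mu_t(\bar x)+\langle z_1^*+z_2^*,z-\bar z\rangle-\varepsilon-\eta-\delta .$$
Choose $W$ to contain a positive multiple of $z-\bar z(t)$, and let the constants $\delta\downarrow0$ and $\ell\to\infty$. By (21), we get $F_t(x,y)\ge\mu_t(\bar x)+\langle x^*,x-\bar x\rangle-\varepsilon-\eta$. Taking the infimum over $y$ completes the proof. □

**Remark 2** Index the maps of part (a) by the directed set $\mathcal W(Z)\times\mathbb N$, taking $\delta=1/k$ at the index $(W,k)$. This gives one net of continuous maps for which $z_1^*+z_2^*\to(x^*,0)$ in the Mackey topology, uniformly on $T$. No auxiliary error $\eta$ and no approximate solutions are involved.

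**Remark 3** Theorem 4 of [1] is recovered when $T$ is a singleton. Fix $\eta>0$ and an $\eta$-solution $\bar y$, and use part (b) with $\delta=1/k$ and $\ell=k$. Enlarge $\gamma_1$ so that $\gamma_1+\gamma_2=\varepsilon+\eta+1/k$, and pass to a subnet along which both errors converge.

As in [1], the errors can then be replaced by their limits by means of [10, Proposition 2]. That result says the following: if $f\in\Gamma_0(Z)$, $u^*\in\partial_\beta f(\bar z)$ and $\gamma\ge0$, then there are $w$ and $w^*\in\partial_\gamma f(w)$ with
$$\max\{\|w-\bar z\|,\|w^*-u^*\|\}\le|\beta-\gamma|^{1/2},\qquad|f(w)-\langle w^*,w-\bar z\rangle-f(\bar z)|\le2|\beta-\gamma| .$$
Applied to the two inclusions in (20), it yields the nets of [1, Theorem 4]. Their sufficiency follows by adding the subgradient inequalities, passing to the limit and letting $\eta\downarrow0$.

In reflexive spaces the net can be replaced by a path.

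**Corollary 2** *Under the assumptions of Theorem 4, let $X$ and $Y$ be reflexive. Then $x^*\in\partial_\varepsilon\mu_t(\bar x)$ for all $t$ if and only if there are continuous maps $z_i,z_i^*$ on $T\times(0,1]$ which satisfy (16)–(19) at each $(t,s)$, with $\delta=s$ and with the dual norm in place of $q_W$.*

*Proof* For necessity, apply Theorem 4(a) on the metric space $T\times(0,1]$, with $W=B_Z$ and $\delta(t,s)=s$. For sufficiency, substitute $s=\min\{1,\delta(t)\}$ and use Theorem 4(a) on $T$. □

For a fixed problem, the next corollary gives localized multipliers on the whole graph of $\partial\mu$. It assumes nothing about the continuity of $\mu$ or of the approximate solutions.

**Corollary 3** *Let $\varphi\in\Gamma_0(Z)$, let $G$ have a nonempty closed convex graph, and let $\mu$ be the optimal value function. Give*
$$T:=\{(x,x^*)\mid\mu(x)\in\mathbb R,\ x^*\in\partial\mu(x)\}$$
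*the norm metric. For each $W\in\mathcal W(Z)$ and $\delta\in C_+(T)$ there are continuous maps $z_i=(x_i,y_i)$ and $z_i^*$ on $T$ satisfying (16) and*
$$\|x_i-x\|\le\delta,\qquad\|z_1-z_2\|(1+\|z_1^*\|+\|z_2^*\|)\le\delta,\qquad q_W\big(z_1^*+z_2^*-(x^*,0)\big)\le\delta,$$
$$|\varphi(z_1)-\mu(x)|\le\delta,\qquad\big|\varphi(z_1)-\langle z_1^*,z_1\rangle-\langle z_2^*,z_2\rangle+\langle x^*,x\rangle-\mu(x)\big|\le\delta .$$

*Proof* We may assume that $T\ne\emptyset$ and $\delta\le1$. Then $F:=\varphi+\iota_{\operatorname{gph}G}\in\Gamma_0(Z)$. For $(x,x^*),(u,u^*)\in T$ one has
$$\langle x^*,u-x\rangle\le\mu(u)-\mu(x)\le\langle u^*,u-x\rangle,$$
so $(x,x^*)\mapsto\mu(x)$ is continuous on $T$. Put
$$D:=(1+\|x\|)(1+\|x^*\|),\qquad\ell:=\delta/8,\qquad\eta:=\frac{\delta\ell}{8D}\le\frac\delta{64}.$$
Lemma 1, applied to the constant map $\operatorname{epi}F$, gives a continuous map $\tilde z=(\tilde x,\tilde y)$ with
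$$(1+\|x^*\|)\|\tilde x-x\|\le\eta,\qquad F(\tilde z)\le\mu(x)+\eta .$$
The subgradient inequality also gives $F(\tilde z)\ge\mu(\tilde x)\ge\mu(x)-\eta$.

Apply Theorem 3 at the reference point $\tilde z$, with radius $\ell$, tolerance $\eta$ and
$$z^*=(x^*,0),\qquad v=\mu(x)-\langle x^*,x\rangle+2\eta,\qquad\varepsilon=2\eta,\qquad\nu(x',y')=\|x'\| .$$
The maximum in (15) is at most $D$ on $W\cup\{\tilde z\}$. Hence $R:=z_1^*+z_2^*-(x^*,0)$ satisfies
$$|\langle R,w\rangle|\le\eta+2\eta D/\ell\le\delta/2\qquad\forall w\in W\cup\{\tilde z\}.$$
By (13) and (14),
$$\|x_i-x\|\le\ell+\eta,\qquad|\varphi(z_1)-\mu(x)|\le\ell+4\eta,\qquad\|z_1-z_2\|(1+\|z_1^*\|+\|z_2^*\|)\le\ell+6\eta .$$
All three bounds are at most $\delta$. Finally, the expression in the last absolute value of the statement equals
$$F(\tilde z)-\mu(x)-(\gamma_1+\gamma_2)-\langle R,\tilde z\rangle-\langle x^*,\tilde x-x\rangle .$$
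By (12), its modulus is at most $5\eta+\delta/2\le\delta$. □

For varying problems, the condition $\|x_1-\bar x\|\le\delta$ cannot be added to Theorem 4(a), even if $\varepsilon=0$ and the data are polyhedral.

**Example 1** Let $T=[0,1]$, $X=\mathbb R$ and $Y=\mathbb R^3$ with the sum norm. Write $y=(a,b,c)$ and define
$$\varphi_t(x,y)=\max\{-ta,-3\}+\max\{0,\,2+x-b,\,3-3b\}+\iota_{\{0\}}(c),\qquad G_t(x)=\{y\mid c=tb\}.$$
The function $a\mapsto\max\{-ta,-3\}$ is jointly continuous in $(t,a)$. The epigraph of its conjugate is $\{(-(1-s)t,r)\mid s\in[0,1],\ r\ge3s\}$. Hence $(\varphi_t)$ is slice continuous by Remark 1. So is $(\iota_{\operatorname{gph}G_t})$, since $\operatorname{gph}G_t$ is the hyperplane with normal $(0,0,t,-1)$.

One has $\mu_0\equiv0$ and $\mu_t(x)=\max\{0,x-1\}$ for $t>0$. Thus Theorem 4(a) applies with $\bar x=0$, $x^*=0$ and $\varepsilon=0$. For $t>0$, the normal in the exact optimality condition at a solution is $(3/t)(0,0,t,-1)$, which is unbounded as $t\downarrow0$. Nevertheless, for each $\delta$ the theorem provides multipliers that are continuous, and hence bounded, on $[0,1]$.

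Suppose that continuous maps satisfy (16)–(18) with $W=B_Z$ and $\delta=1/4$, and that also $|x_1|\le1/4$. At $t=0$, (18) gives $b_1\ge3/2$. At $t=1$ we have $c_1=0$ and $c_2=b_2$, so
$$|b_1|\le|b_1-b_2|+|c_2-c_1|\le1/4 .$$
Hence $b_1(t)=1$ for some $t$. At that point only the term $2+x-b$ is active in the second maximum, so the $x$-component of $z_1^*$ is $1$. The $x$-component of $z_2^*$ is $0$, and this contradicts (17).

The continuity of the optimal value cannot be omitted either.

**Example 2** Let $T=[0,1]$, $X=Y=\mathbb R$, $\varphi_t(x,y)=\max\{-ty,-3\}$ and $G_t(x)=\mathbb R$. The data are slice continuous. We have $\mu_0\equiv0$ and $\mu_t\equiv-3$ for $t>0$, so $0\in\partial\mu_t(0)$ for all $t$. With $\delta=1$, inequality (18) requires $y_1(t)\ge2/t$ for $t>0$. No continuous function on $[0,1]$ satisfies this.

## 6 Conclusions

The qualification-free description of the ε-subdifferential of a convex optimal value function holds continuously over families of problems in arbitrary Banach spaces, provided that the data are slice continuous and the optimal value is finite and continuous. It needs only exact subgradients and exact normals, and it yields [1, Theorem 4] for a single problem. In reflexive spaces the multipliers form a continuous path whose residual tends to zero in norm.

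Theorem 1 makes this possible without a continuous choice of approximate solutions. If such a choice exists, the base points can be localized, at the cost shown in (21). For a fixed problem and $\varepsilon=0$, their parameter components can be localized on the whole graph of $\partial\mu$. Example 1 shows that localization fails in general.
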